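# An Elementary Proof of the Duality Theorem for Measures with Given Marginals

Claude

*Autonomous unpublished manuscript*

**Summary:** Gaffke and Rüschendorf gave a dual formula for the smallest integral of a continuous function on $[0,1]^n$ over all probability measures with prescribed marginals. We prove this formula by choosing points one at a time, expanding a square, and sorting the coordinates. The proof uses no separation or minimax theorem, no representation theorem and no compactness of sets of measures. Together with standard facts on weak convergence, the same recursion covers Polish spaces and lower semicontinuous functions which are bounded below.

## 1. Introduction

Suppose that the distributions of $n$ random variables with values in $[0,1]$ are known, but their dependence is not. How small can the expectation of a continuous function $\varphi$ of these variables be? Each minorant $f_1(x_1)+\dots+f_n(x_n)$ of $\varphi$ gives a lower bound. The main theorem of Gaffke and Rüschendorf [6, Theorem 1] says that these bounds are sharp. For $n=2$ this is Kantorovich duality; much more general versions are due to Kellerer [7].

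The proof in [6] combines an abstract duality theorem of Isii with the Riesz representation theorem. Other proofs use the theorems of Fenchel–Rockafellar [3], [16] or Fenchel–Moreau [14], or discretize and appeal to linear programming duality. The simplest proof known to us extends a functional by the Hahn–Banach theorem and then represents it by a measure (Edwards [4]; see also [11, Sec. 4.9]). That argument is brief because these two theorems produce the measure. Korman, McCann and Seis [8] avoid separation, for two marginal densities under a capacity constraint, by putting a quadratic penalty on the marginals. They need weak compactness to solve the penalized problem, then its Euler–Lagrange conditions, and then weak compactness again.

In section two we write down nearly optimal random variables directly. The simplification is that both the Hahn–Banach and the Riesz theorem disappear and no comparable result takes their place. Besides Fubini's theorem for bounded functions, we need only that a continuous function on the cube attains its minimum and is uniformly continuous.

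The ingredients have earlier sources. The quadratic penalty makes [8] the closest earlier duality proof. Our recursion is a dual subgradient iteration, estimated as in Blackwell's approachability theorem [1] and in the drift-plus-penalty method (Neely [10]). For $\varphi=0$ it is a form of herding [2], related to Kritzinger's greedy sequences [9]. Freund and Schapire [5] prove the minimax theorem by an iteration in a similar spirit. The sorting step is the distributional transform [13], combined with the classical formula for the mean distance of quantile functions [15]. What we contribute is the combination of these devices into a short and complete proof of the duality theorem.

In section three we treat more general spaces. These include the compact metric spaces of [6, Remark 1].

## 2. The Duality Theorem

Fix Borel probability measures $P_1,\dots,P_n$ on $[0,1]$ and a continuous real function $\varphi$ on $[0,1]^n$. Write $\mathfrak H$ for the set of probability measures on $[0,1]^n$ with marginals $P_1,\dots,P_n$; it contains the product measure. Put

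$$m:=\inf\Big\{\int\varphi\,dP \;\Big|\; P\in\mathfrak H\Big\}. \tag{1}$$

Call a tuple $(f_1,\dots,f_n)$ of continuous functions *admissible* if $\sum_i f_i(x_i)\le\varphi(x)$ for all $x$, and call $\sum_i\int f_i\,dP_i$ its *value*. Put

$$d:=\sup\Big\{\sum_{i=1}^n\int f_i\,dP_i \;\Big|\; (f_1,\dots,f_n)\text{ admissible}\Big\}. \tag{2}$$

**Theorem 1** ([6]): $m=d$.

**Proof:** Integrating the admissibility condition with respect to $P\in\mathfrak H$ gives $d\le m$. Sufficiently small constants are admissible, so $d$ is finite.

Call a function $g(x)=\sum_i g_i(x_i)$ *centred* if each $g_i$ is bounded and continuous with $\int g_i\,dP_i=0$. Then

$$\inf_x\,\big(\varphi(x)+g(x)\big)\le d\qquad\text{for every centred } g, \tag{3}$$

since for any constant $c\le\varphi+g$ the tuple $(c-g_1,-g_2,\dots,-g_n)$ is admissible with value $c$.

a) *Choice of points.* Let $F_i$ be the distribution function of $P_i$. For $x\in[0,1]^n$ let $a(x)$ be the $n$-tuple of functions

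$$t\mapsto 1_{\{x_i\le t\}}-F_i(t),\qquad t\in[0,1],\quad 1\le i\le n.$$

For $n$-tuples of bounded Borel functions write $\langle s,s'\rangle:=\sum_i\int_0^1 s_i s_i'\,dt$ and $\|s\|^2:=\langle s,s\rangle$. Then

$$\|a(x)\|^2\le n,\qquad\text{and } x\mapsto\langle s,a(x)\rangle\text{ is centred for every } s. \tag{4}$$

Indeed, the $i$-th term of $\langle s,a(x)\rangle$ is $\int_{x_i}^1 s_i\,dt-\int_0^1 s_iF_i\,dt$. It is continuous in $x_i$, and its $P_i$-integral vanishes by Fubini's theorem.

Fix an integer $N\ge1$ and put $\lambda:=N^{-1/2}$, $s^0:=0$. For $k=1,\dots,N$ let $x^k$ be a minimum point of $\varphi(x)+2\lambda\langle s^{k-1},a(x)\rangle$, and put $s^k:=s^{k-1}+a(x^k)$. By (3) and (4),

$$\varphi(x^k)+\lambda\|s^k\|^2-\lambda\|s^{k-1}\|^2=\varphi(x^k)+2\lambda\langle s^{k-1},a(x^k)\rangle+\lambda\|a(x^k)\|^2\le d+\lambda n .$$

Let $K$ be uniform on $\{1,\dots,N\}$ and put $X:=x^K$. Averaging over $k$ gives

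$$E\varphi(X)+\frac1\lambda\Big\|\frac{s^N}{N}\Big\|^2\le d+\lambda n. \tag{5}$$

The $i$-th component of $s^N/N$ is $G_i-F_i$, where $G_i$ is the distribution function of $X_i$.

b) *Correction of the marginals.* Let $r_i(k)$ be the position of $x_i^k$ when $x_i^1,\dots,x_i^N$ are sorted increasingly, ties being broken by the upper index. Take $V$ uniform on $(0,1)$ and independent of $K$, and define

$$U_i:=\frac{r_i(K)-V}{N},\qquad Y_i:=\min\{t\in[0,1]\mid F_i(t)\ge U_i\}.$$

Each $U_i$ is uniform on $(0,1)$, and

$$Y_i\le t\iff U_i\le F_i(t),\qquad X_i\le t\iff r_i(K)\le NG_i(t)\iff U_i\le G_i(t).$$

The last equivalence holds because $NG_i(t)$ is an integer. Hence the distribution of $Y=(Y_1,\dots,Y_n)$ belongs to $\mathfrak H$, and

$$E|X_i-Y_i|=\int_0^1E\big|1_{\{X_i\le t\}}-1_{\{Y_i\le t\}}\big|\,dt=\int_0^1|G_i-F_i|\,dt. \tag{6}$$

Let $\varepsilon>0$. Since $\varphi$ is bounded and uniformly continuous, there is an $L\ge0$ with $\varphi(y)\le\varphi(x)+\varepsilon+L\sum_i|x_i-y_i|$ for all $x,y$. From (6), the inequality $L|z|\le z^2/\lambda+\lambda L^2/4$, and (5) we obtain

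$$m\le E\varphi(Y)\le E\varphi(X)+\varepsilon+L\sum_{i=1}^n\int_0^1|G_i-F_i|\,dt\le d+\varepsilon+\frac{n(1+L^2/4)}{\sqrt N}. \tag{7}$$

Letting $N\to\infty$ and then $\varepsilon\to0$ gives $m\le d$. ∎

**Remark 1:** The construction does not require knowledge of $d$. This number enters only as an upper bound for the $N$ minimum values in step a), and each of them is the value of an explicit admissible tuple. So (7) remains true with the largest of these values in place of $d$. In particular, if $|\varphi(x)-\varphi(y)|\le L\sum_i|x_i-y_i|$, then $N$ steps give a member of $\mathfrak H$ and an admissible tuple which are both optimal to within $n(1+L^2/4)/\sqrt N$.

In [6, Proposition 2] the dual supremum is shown to be attained by bounded Borel functions. For completeness we include the standard argument by conjugate functions (cf. [16]), which gives continuous ones.

**Proposition 2:** *There is an admissible tuple with value $m$. The supremum in (2) does not change if bounded Borel functions are allowed.*

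**Proof:** The second statement follows from Theorem 1, since the proof of $d\le m$ also applies to bounded Borel functions.

Let $\omega(\delta)$ be the largest change of $\varphi$ when one coordinate moves by at most $\delta$. Given an admissible tuple, replace $f_i$, successively for $i=1,\dots,n$, by

$$z\mapsto\inf\Big\{\varphi(x)-\sum_{j\ne i}f_j(x_j)\;\Big|\;x_i=z\Big\}.$$

The new function is at least as large as the old one and has modulus of continuity at most $\omega$. The tuple remains admissible. Next add constants with sum zero so that the $n$ integrals $\int f_i\,dP_i$ become equal.

Apply this to a sequence of admissible tuples whose values tend to $m$. The resulting functions are equicontinuous. They are uniformly bounded, because their oscillations are at most $2\max|\varphi|$ and their integrals tend to $m/n$. By the Arzelà–Ascoli theorem a subsequence of the tuples converges uniformly. Its limit is admissible with value $m$. ∎

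**Corollary 3:** *A measure $P\in\mathfrak H$ attains the infimum in (1) if and only if some admissible tuple satisfies $\sum_i f_i(x_i)=\varphi(x)$ for $P$-almost all $x$.*

**Proof:** Such a tuple gives $\int\varphi\,dP\le d=m$. Conversely, let $P$ be optimal and take the tuple of Proposition 2. Then the nonnegative function $\varphi(x)-\sum_i f_i(x_i)$ has $P$-integral zero. ∎

## 3. General Spaces

Step a) uses only the properties (4) of the map $a$. If weak compactness is granted, step b) can be omitted, and the order of the interval is no longer needed. We use the following standard facts about Borel probability measures on a Polish space (cf. [12, Ch. II], [16]).

1. There is a sequence of continuous functions $u_j$ with values in $[0,1]$ such that $\int u_j\,dQ_N\to\int u_j\,dQ$ for all $j$ implies $Q_N\to Q$ weakly.
2. A weakly convergent sequence is tight, and a tight sequence has a weakly convergent subsequence (Prokhorov).
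3. If $Q_N\to Q$ weakly and $\varphi$ is lower semicontinuous and bounded below, then $\int\varphi\,dQ\le\liminf\int\varphi\,dQ_N$.

They lead to the following known extension of Theorem 1 (cf. [7]).

**Theorem 4:** *Let $P_1,\dots,P_n$ be Borel probability measures on Polish spaces $E_1,\dots,E_n$. Let $\varphi:E_1\times\dots\times E_n\to(-\infty,\infty]$ be lower semicontinuous and bounded below. Define $m$ and $d$ by (1) and (2), with bounded continuous $f_i$. Then $m=d$, and the infimum in (1) is attained.*

**Proof:** After adding a constant we may assume $\varphi\ge0$. As before, $0\le d\le m$ and (3) holds. If $d=\infty$, both assertions follow at once, so let $d<\infty$.

Choose functions $u_{i1},u_{i2},\dots$ on $E_i$ according to fact 1, and put

$$a(x):=\Big(2^{-j}\Big(u_{ij}(x_i)-\int u_{ij}\,dP_i\Big)\Big)_{1\le i\le n,\ j\ge1}\in\ell^2 .$$

Then (4) holds for the inner product of $\ell^2$, since for each $s\in\ell^2$ the series involved converge uniformly in $x$.

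Carry out the recursion of step a), now taking for $x^k$ any point with

$$\varphi(x^k)+2\lambda\langle s^{k-1},a(x^k)\rangle\le d+\lambda .$$

Such a point exists by (3). If $Q_N$ is the distribution of $X$, then (5) becomes

$$\int\varphi\,dQ_N+\sqrt N\sum_{i,j}4^{-j}\Big(\int u_{ij}(x_i)\,dQ_N(x)-\int u_{ij}\,dP_i\Big)^2\le d+\frac{n+1}{\sqrt N}. \tag{8}$$

As $\varphi\ge0$, the $i$-th marginal of $Q_N$ converges weakly to $P_i$ for each $i$. Thus the marginals are tight, and so is $(Q_N)$. A subsequence converges weakly to some $P^*$, which belongs to $\mathfrak H$ because the projections are continuous. By fact 3 and (8), $m\le\int\varphi\,dP^*\le d$. ∎

**Remark 2:** If the $E_i$ are compact metric spaces and $\varphi$ is real and continuous, the proofs of Proposition 2 and Corollary 3 apply unchanged, with Theorem 4 in place of Theorem 1. This gives the extension to compact metric spaces stated in [6, Remark 1].
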